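# Unitary Conformal Fields without an Operator Product Expansion in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use an infinite-width neural network to construct two-dimensional conformal field theories that are reflection positive and have a unique vacuum, but in which a product of fields cannot be expanded as a sum of local operators. Every normalizable dilatation eigenstate is created by a local operator, and there are finitely many below any dimension, yet the product of a scalar primary with itself is orthogonal to all of them. The theories are exactly solvable, and may be chosen to have either a stress tensor or a gap above the vacuum. In this class the CFT data do not determine the theory. Infinitely many theories at $c=4$ share all dimensions and three-point coefficients, and for every $n$ two distinct theories at $c=8$ share all correlators of at most $n$ local operators. The network also gives ensembles with conformal correlators and no short-distance expansion in powers and logarithms in dimensions $D\ge3$, but we do not obtain unitarity there. We show that limits of Wick polynomials in unitary scalar generalized free fields cannot produce such four-point functions when $D\geq 3$.

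## 1 Introduction

A conformal field theory (CFT) can be presented in two ways. One may give correlation functions and ask that they be conformally invariant. Or one may give the CFT data, meaning the dimensions and three-point coefficients of the local operators, and generate the remaining correlators with the operator product expansion (OPE). Statistical mechanics and constructive field theory produce objects of the first kind, while the bootstrap studies the second.

Halverson, Naskar and Tian [1] met this distinction when building conformal fields from homogeneous neural networks. Their correlators are conformally invariant by construction, but nothing in the construction supplies an OPE. They asked whether a field theory with conformally invariant correlators must have a conventional OPE, and knew neither a proof nor a counterexample. They also asked how to make network correlators reflection positive. One might expect reflection positivity to settle the first question, since the OPE of a unitary theory is usually derived from radial quantization.

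We show that it does not. The architecture is

$$
\psi(x)=\frac1{\sqrt N}\sum_{i=1}^N w_i(x)\,:\!e^{ik_i\cdot h(x)}\!:\,. \tag{1.1}
$$

The hidden layer $h=(h^1,h^2)$ is a pair of logarithmically correlated Gaussian fields, which are free bosons when $D=2$. The parameters $k_i\in\mathbb R^2$ are independent and uniform on the circle $|k|^2=\kappa>0$. The output weights $w_i$ are independent complex generalized free fields of dimension $a\ge0$. For $a=0$ they are ordinary Gaussian numbers.

Every neuron has the same dimension $\Delta=a+\kappa$, so $\psi$ is a conformal field. A product of two neurons has dimension $2a+|k_i+k_j|^2$, and as $N\to\infty$ these values fill an interval, with no weight left on any one of them. The limit is not Gaussian, because the neurons share a hidden layer.

Call a unitary CFT *regular* if it has a unique vacuum, every normalizable eigenstate of the dilatation generator $H$ is created by a local operator, and there are finitely many local operators below any dimension. Precise definitions are in Section 2.

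**Theorem 1.** *Let $D=2$, $a\ge0$ and $\kappa>0$. The $N\to\infty$ limit of (1.1) is a scalar primary of dimension $\Delta=a+\kappa$ in a regular unitary CFT with the following properties.*

*(a) If $a=0$, there is a stress tensor with $c=2$. If $a>0$, then $H$ has no spectrum in the interval $(0,\min\{2,\Delta,2a\})$.*

*(b) We have $\langle\psi\psi\,\mathcal O\rangle=0$ for every local operator $\mathcal O$, although $\langle\psi\psi\psi^\dagger\psi^\dagger\rangle>0$. The product $\psi\times\psi$ has no OPE.*

*(c) In any unitary CFT containing $\psi$, the states created by $\psi\psi$ are orthogonal to every eigenvector of $H$. The four-point function has no asymptotic expansion in powers of the separation and integer powers of its logarithm.*

*(d) The correlators of $\psi$ and $\psi^\dagger$ satisfy the Osterwalder–Schrader axioms, including the linear growth condition.*

One more layer shows that the CFT data cease to determine the theory, and that correlators up to any fixed order do no better.

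**Theorem 2.** *Let $D=2$.*

*(a) There are infinitely many pairwise non-isomorphic regular unitary CFTs with a $c=4$ stress tensor whose local operators can be identified so that all two- and three-point functions agree.*

*(b) For every $n$ there are two non-isomorphic regular unitary CFTs with a $c=8$ stress tensor whose local operators can be identified so that all correlators of at most $n$ operators agree.*

*Both statements also hold with a gap in the spectrum of $H$ in place of the stress tensor.*

In other dimensions we prove the following.

**Theorem 3.** *(a) Let $D\ge1$, $a\ge0$, $\kappa>0$ and $a+\kappa<D/2$. The limiting correlators of (1.1) on $\mathbb R^D$ are conformally invariant, cluster, and are the moments of a probability measure on tempered distributions. The four-point function has no asymptotic expansion in powers and integer powers of logarithms.*

*(b) Let $D\ge3$. Let $\phi_N$ be real, unit-normalized Wick polynomials of a fixed dimension $\Delta>0$, without derivatives, each in finitely many independent scalar generalized free fields that obey the unitarity bound. If their four-point functions converge pointwise, the limiting function of cross-ratios is $g(u,v)=\sum_{j\ge1}c_ju^{s_j}v^{-t_j}$, with $s_j,t_j\in[0,\Delta]$ and $c_j=O(j^{-2})$.*

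Several earlier works are close to ours. Mack [2] proved convergence of the OPE on the vacuum, assuming an asymptotic expansion. The radial quantization argument [3] expands states in dilatation eigenvectors, and so assumes that these are complete. Kravchuk, Qiao and Rychkov [4] study the opposite implication, from the bootstrap axioms to the Osterwalder–Schrader and Wightman axioms. Ribault [5] describes non-local correlators of loop models that have block expansions whose coefficients do not factorize, and stresses that the spectrum must be fixed before an OPE can be excluded. Theorem 1(c) needs no such choice. Leutheusser and Naskar [6] analyze the mixed correlator that was left unmatched in the non-unitary model of [1].

Continuous operator products are familiar from Liouville theory [7] and the Runkel–Watts theory [8], but those theories have no normalizable vacuum. The closest precedent for our mechanism is due to Fredenhagen [9]. He restricted charged sectors of two $U(1)$ currents to the rotation-invariant subalgebra, and found products of sectors that decompose continuously. For $a=0$, the output layer of (1.1) is Berry's random wave [10] evaluated on $h$. Free bosons were realized as networks in [11, 12], and composing a network with a reflection positive process was used in quantum mechanics in [13].

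*What Kind of OPE Fails?* By an OPE we mean a sum over local operators, as in [1] and in the bootstrap. The spectral theorem always gives an integral over the spectrum of $H$, and in our theories that integral has a continuous part which the local operators miss. In particular $\operatorname{Tr}r^H$ diverges, and we make no claim about modular invariance.

Section 2 fixes the definitions and recalls the free fields. Section 3 solves the network, and Section 4 proves Theorem 2. Other dimensions are treated in Section 5, and open questions in Section 6. Two sets of estimates are deferred to the appendices.

## 2 Essential Definitions and Free Fields

### 2.1 Unitarity, Local Operators, and the OPE

We identify $\mathbb R^2$ with $\mathbb C$. A *CFT* is a vector space $\mathcal L$ of local operators together with their correlators at distinct points. The space $\mathcal L$ contains the identity, is spanned by quasi-primaries of integer spin and their derivatives, and has an antilinear involution $\dagger$ that commutes with $\partial$ and $\bar\partial$. The correlators are multilinear, real-analytic, permutation symmetric and Möbius covariant. An *isomorphism* is a linear bijection of local operators that preserves dimensions and correlators.

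For a quasi-primary of dimension $\Delta_{\mathcal O}$ and spin $J$, reflection in the unit circle is

$$
\mathcal O(z)^\theta=(-z/\bar z)^J\,|z|^{-2\Delta_{\mathcal O}}\,\mathcal O^\dagger(1/\bar z).
$$

It extends antilinearly to derivatives and products. Let $A$ and $B$ be linear combinations of products of operators at distinct points of the punctured unit disc. Let $A_r$ be obtained by replacing each $\mathcal O(z)$ with $r^{\Delta_{\mathcal O}}\mathcal O(rz)$, where $0<r\le1$.

The CFT is *unitary* if $\langle A|B\rangle:=\langle A^\theta B\rangle$ is positive semidefinite, and on the resulting Hilbert space $\mathcal H$ we have $|A_r\rangle=r^H|A\rangle$ with $H\ge0$ self-adjoint. It is *regular* if three further conditions hold.

1. **State-operator correspondence.** The map $\mathcal O\mapsto|\mathcal O\rangle:=\lim_{z\to0}|\mathcal O(z)\rangle$ is a bijection from $\mathcal L$ onto the linear span of the eigenvectors of $H$.
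2. **Finiteness.** The operators below any given dimension span a finite-dimensional space.
3. **Unique vacuum.** The kernel of $H$ is spanned by $|\mathbf 1\rangle$.

An *OPE* for $\mathcal O_1\times\mathcal O_2$ is an expansion

$$
\langle\mathcal O_1(z)\mathcal O_2(0)\,B\rangle=\sum_{\mathcal O}c_{\mathcal O}(z)\,\langle\mathcal O(0)\,B\rangle \tag{2.1}
$$

over a basis of $\mathcal L$, convergent for small $|z|$, where $B$ is any product of operators away from the origin. Our counterexample applies even if the coefficients may depend on $B$.

### 2.2 The Two Free Ingredients

**The weights.** A complex generalized free field has $\langle w(x)w^\dagger(y)\rangle=|x-y|^{-2a}$ and $\langle ww\rangle=0$. In the disc,

$$
\langle w(z)^\theta w(z')\rangle=|1-\bar zz'|^{-2a}=\sum_{j,l\ge0}\frac{(a)_j(a)_l}{j!\,l!}\,(\bar zz')^j(z\bar z')^l .
$$

This is a positive kernel. Its Hilbert space $\widehat{\mathcal W}$ is the completion of the span $\mathcal W$ of the derivatives $\partial^\nu w=\partial^{\nu_1}\bar\partial^{\nu_2}w$ at the origin. The dilatation generator is $a+L$, where the level $L$ counts derivatives. For $a=0$ we have $\mathcal W=\mathbb Cw$. The same description applies to $w^\dagger$.

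**The bosons.** Let $\langle h^b(x)h^{b'}(y)\rangle=-2\delta^{bb'}\log|x-y|$. Let $\mathcal F$ be the polynomial algebra in the $\partial^lh^b$ and $\bar\partial^lh^b$ with $l\ge1$, again graded by the level $L$. Give it the Fock inner product in which $\partial^lh^b/l!$ and $\bar\partial^lh^b/l!$ are orthogonal with squared norm $1/l$, and call the completion $\widehat{\mathcal F}$. For $k\in\mathbb R^2$ and $P\in\mathcal F$, put $V_{k,P}=\;:\!Pe^{ik\cdot h}\!:$. We use three standard facts [7, 14].

**(B1)** When the momenta sum to zero, $\langle\prod_jV_{k_j,P_j}(z_j)\rangle$ equals $\prod_{i<j}|z_{ij}|^{2k_i\cdot k_j}$ times a polynomial in the momenta and in $z_{ij}^{-1},\bar z_{ij}^{-1}$. The polynomial is $1$ if all $P_j=1$. These correlators obey the Ward identities of the $c=2$ stress tensor $T=-\frac12:\!\partial h\cdot\partial h\!:$ and its antiholomorphic partner. The field $V_{k,1}$ is a scalar primary of dimension $|k|^2$, with conjugate $V_{-k,1}$.

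**(B2)** A product $A$ of such fields in the disc, with total momentum $K$, defines a vector $|A)\in\widehat{\mathcal F}$ that is continuous in the momenta. If $B$ has the same total momentum, then

$$
\langle A^\theta B\rangle=(A|B),\qquad |A_r)=r^{|K|^2+L}\,|A),\qquad \lim_{z\to0}|V_{k,P}(z))=P .
$$

**(B3)** A rotation $R\in SO(2)$ acts unitarily on $\widehat{\mathcal F}$ by $e\cdot\partial^lh\mapsto(Re)\cdot\partial^lh$, and likewise for $\bar\partial$. The substitution $V_{k,P}\mapsto V_{Rk,RP}$ preserves correlators, commutes with $\dagger$ and with the Virasoro generators, and sends $|A)$ to $R|A)$.

For pure exponentials, the vector in (B2) is

$$
|A)=\prod_{i<j}|z_{ij}|^{2k_i\cdot k_j}\,\exp\Big(i\sum_j\sum_{l\ge1}\frac{k_j\cdot(z_j^l\,\partial^lh+\bar z_j^l\,\bar\partial^lh)}{l!}\Big).
$$

The inner product of two such exponential vectors is $\prod_{i,j}|1-\bar z_iz'_j|^{-2k_i\cdot k'_j}$, which reproduces (B1). The general case follows by differentiating in positions and momenta.

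## 3 A Unitary CFT without an OPE

We first compute the correlators of a list of local operators. We then embed the Hilbert space in an explicit $L^2$ space. This proves unitarity and shows that the list is complete.

### 3.1 Architecture and Exact Correlators

For use in Section 4, we allow $d\ge1$ output channels $\alpha=1,\dots,d$ with independent weights $w_i^\alpha$. Theorem 1 is the case $d=1$.

Fix $k_0$ with $|k_0|^2=\kappa$, and write $k_i=R_ik_0$ with $R_i$ independent and uniform in $SO(2)$. The operators of charge $+1$ are spanned by

$$
\psi^\alpha_{\nu,P}=\frac1{\sqrt N}\sum_{i=1}^N(\partial^\nu w_i^\alpha)\,V_{R_ik_0,\,R_iP},\qquad P\in\mathcal F .
$$

The output (1.1) is the case $\nu=0$, $P=1$. The operators of charge $-1$ are obtained by replacing $(w,k_0)$ with $(w^\dagger,-k_0)$. The neutral operators are the $V_{0,P}$ with $P$ rotation invariant. Thus

$$
\mathcal L=\mathcal L_0\oplus(\mathcal L_+\otimes\mathbb C^d)\oplus(\mathcal L_-\otimes\overline{\mathbb C^d}),\qquad \mathcal L_0=\mathcal F^{SO(2)},\quad\mathcal L_\pm\cong\mathcal W\otimes\mathcal F. \tag{3.1}
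$$

Averaging over the weights makes a correlator vanish unless its total charge is zero. Consider $n$ operators of charge $+1$ with labels $(\alpha_j,\nu_j,P_j)$ at points $x_j$, then $n$ operators of charge $-1$ with labels $(\beta_j,\nu'_j,P'_j)$ at points $y_j$, and a product $C$ of neutral operators.

Wick's theorem for the weights pairs $x_j$ with $y_{\sigma(j)}$ for some $\sigma\in S_n$, and each pair carries one neuron index. The fraction of index assignments in which two pairs share a neuron is $O(1/N)$. By (B1), the summands are bounded uniformly in the rotations. The infinite-width correlator is therefore

$$
G=\sum_{\sigma\in S_n}\mathcal A_\sigma\prod_{j=1}^n\delta_{\alpha_j\beta_{\sigma(j)}}, \tag{3.2}
$$

where, with $dR$ the normalized Haar measure,

$$
\begin{aligned}
\mathcal A_\sigma={}&\prod_{j}\big\langle\partial^{\nu_j}w(x_j)\,\partial^{\nu'_{\sigma(j)}}w^\dagger(y_{\sigma(j)})\big\rangle\\
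&\times\int dR_1\cdots dR_n\,\Big\langle C\prod_jV_{R_jk_0,R_jP_j}(x_j)\,V_{-R_jk_0,R_jP'_{\sigma(j)}}(y_{\sigma(j)})\Big\rangle .
\end{aligned}\tag{3.3}
$$

We call the theory defined by (3.1)–(3.3) $\mathcal T_d$.

Its correlators are permutation symmetric. They are real-analytic, being integrals of jointly analytic functions over a compact torus. By (B3), the action of $\dagger$ and of the conformal generators on the labels $(\nu,P)$ does not depend on the rotations. Every integrand therefore transforms in the same way, and the integral is Möbius covariant. The spaces $\mathcal L_0$ and $\mathcal L_\pm$ are unitary positive-energy modules of the global conformal algebra, so they are spanned by quasi-primaries and their derivatives. Hence $\mathcal T_d$ is a CFT. It has a global $U(d)$ symmetry acting on the channel index.

For $a=0$ the first line of (3.3) is constant. Since $T\in\mathcal L_0$, the Virasoro Ward identities hold under the integral. The theory then has a stress tensor with $c=2$, and $\psi$ is a Virasoro primary.

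### 3.2 Reflection Positivity and the Hilbert Space

For $p,q\ge0$ define

$$
\mathcal K_{pq}=L^2\Big(SO(2)^{p+q};\ \widehat{\mathcal F}\otimes(\widehat{\mathcal W}\otimes\mathbb C^d)^{\otimes p}\otimes(\widehat{\mathcal W}\otimes\overline{\mathbb C^d})^{\otimes q}\Big),\qquad\mathcal K=\bigoplus_{p,q}\mathcal K_{pq}.
$$

Let $A$ be a product of operators in the disc. A *scheme of type $(p,q)$* for $A$ consists of two choices:

- a set of disjoint pairs of oppositely charged operators, leaving $p$ operators of charge $+1$ and $q$ of charge $-1$ unpaired;
- a numbering of the former by $1,\dots,p$ and of the latter by $p+1,\dots,p+q$.

Assign one rotation $R_e$ to both members of each pair $e$, and a rotation $R_l$ to the $l$-th unpaired operator. The bosonic factors of $A$, including its neutral operators, then form a product $A_{\rm bos}$ of total momentum

$$
K=\sum_{l\le p}R_lk_0-\sum_{l>p}R_lk_0 . \tag{3.4}
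$$

Let $\pi_e$ be the propagator of the two weights in the pair $e$, including the Kronecker delta of their channels. Let $\omega_l$ be the one-particle vector created by the weight of the $l$-th unpaired operator. Set

$$
\Psi_{pq}(A)(R_1,\dots,R_{p+q})=\frac1{\sqrt{p!\,q!}}\sum_{\rm schemes}\ \prod_e\pi_e\int\prod_edR_e\ |A_{\rm bos})\otimes\omega_1\otimes\cdots\otimes\omega_{p+q}. \tag{3.5}
$$

This is a continuous function on the torus, and it vanishes for all but finitely many $(p,q)$. It therefore defines a vector $\Psi(A)\in\mathcal K$. We claim that

$$
\langle A^\theta B\rangle=\big\langle\Psi(A),\Psi(B)\big\rangle_{\mathcal K}. \tag{3.6}
$$

A pairing in (3.2) for $A^\theta B$ consists of pairs inside $A^\theta$, pairs inside $B$, and a bijection between the remaining operators. Reflection reverses charge, so this bijection matches operators of $A$ and $B$ that have equal charge. Two schemes of the same type $(p,q)$ determine such a pairing by matching equal numbers, and each pairing arises $p!\,q!$ times.

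Matched operators carry the same rotation. Hence $A_{\rm bos}$ and $B_{\rm bos}$ have the same total momentum, and by (B2) the bosonic correlator is $(A_{\rm bos}|B_{\rm bos})$. The weight propagators between $A^\theta$ and $B$ are the inner products of the vectors $\omega_l$. Those inside $A^\theta$ are the complex conjugates of the $\pi_e$. This proves (3.6), and with it reflection positivity.

We may now regard $\mathcal H$ as a closed subspace of $\mathcal K$. Under $A\mapsto A_r$ each $\pi_e$ is unchanged, each $\omega_l$ is multiplied by $r^{a+L}$, and the bosonic vector is multiplied by $r^{|K|^2+L}$. So $\Psi(A_r)=r^{\widehat H}\Psi(A)$, where

$$
\widehat H\big|_{\mathcal K_{pq}}=|K|^2+(p+q)\,a+L \tag{3.7}
$$

and $L$ is now the total level. The subspace $\mathcal H$ is invariant under the bounded self-adjoint operators $r^{\widehat H}$. It therefore reduces $\widehat H$, and $H$ is the restriction. Thus $\mathcal T_d$ is unitary.

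### 3.3 The Spectrum of Local Operators

For $p+q\ge2$, the function $|K|^2$ is a non-constant real-analytic function on a connected torus. Its level sets have measure zero. By (3.7), each fixed-level component of an eigenvector is supported on one of these sets. Therefore

$$
\widehat H\ \text{ has no eigenvectors in }\ \bigoplus_{p+q\ge2}\mathcal K_{pq}. \tag{3.8}
$$

In the remaining sectors the spectrum is discrete. We have $\widehat H=L$ on $\mathcal K_{00}$, and $\widehat H=\Delta+L$ on $\mathcal K_{10}$ and $\mathcal K_{01}$.

By (B3) and the invariance of Haar measure, every vector (3.5) satisfies

$$
\Psi_{pq}(QR_1,\dots,QR_{p+q})=Q\,\Psi_{pq}(R_1,\dots,R_{p+q}),\qquad Q\in SO(2).
$$

This is invariance under a unitary representation, so it holds throughout $\mathcal H$.

An eigenvector of $H$ consequently has at most three components, each at a single level. The first is a rotation-invariant element of $\mathcal F$. The other two have the form $R\mapsto R\eta$, with $\eta$ in $\mathcal F\otimes\mathcal W\otimes\mathbb C^d$ or in $\mathcal F\otimes\mathcal W\otimes\overline{\mathbb C^d}$. By (3.5) and the limit in (B2), these are exactly the states $|\mathcal O\rangle$ of the operators (3.1), and distinct operators give distinct states. This is the state-operator correspondence.

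Each level of $\mathcal F$ and $\mathcal W$ is finite-dimensional, and $\Delta>0$. Finiteness and uniqueness of the vacuum follow, so $\mathcal T_d$ is regular.

There is no rotation invariant at level one. On the orthogonal complement of the vacuum, the three types of sector thus give $H\ge2$, $H\ge\Delta$ and $H\ge2a$. This completes Theorem 1(a).

### 3.4 Failure of the OPE

Take $d=1$ and write

$$
\langle\psi(x_1)\psi(x_2)\psi^\dagger(x_3)\psi^\dagger(x_4)\rangle=\frac{g(u,v)}{|x_{12}|^{2\Delta}|x_{34}|^{2\Delta}},\qquad u=\frac{x_{12}^2x_{34}^2}{x_{13}^2x_{24}^2},\quad v=\frac{x_{14}^2x_{23}^2}{x_{13}^2x_{24}^2}.
$$

The pairing $(14)(23)$ with momenta $k,k'$ contributes $(u/v)^\Delta u^{k\cdot k'}$. The pairing $(13)(24)$ contributes $u^\Delta(u/v)^{k\cdot k'}$. Averaging over the angle between $k$ and $k'$ gives modified Bessel functions:

$$
g=g_1+g_2,\qquad g_1=\Big(\frac uv\Big)^{\Delta}I_0(\kappa\log u),\qquad g_2=u^\Delta\,I_0\Big(\kappa\log\frac uv\Big). \tag{3.9}
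$$

This is strictly positive. On the other hand, (3.1) contains no operator of charge $\pm2$. Hence $\langle\psi\psi\mathcal O\rangle=\langle\mathcal O\psi^\dagger\psi^\dagger\rangle=0$ for every $\mathcal O$. With $B=\psi^\dagger\psi^\dagger$, each term on the right of (2.1) vanishes and the left side does not. This proves Theorem 1(b).

Adding operators does not help. The state $|A\rangle=|\psi(z_1)\psi(z_2)\rangle$ lies in $\mathcal K_{20}$, so by (3.8) its spectral measure has no atoms. That measure is determined by the four-point function, through $\langle A|r^H|A\rangle=\langle A^\theta A_r\rangle$. It is therefore the same in every unitary CFT containing $\psi$, and $|A\rangle$ is orthogonal to every eigenvector there as well.

There is also an obstruction that makes no use of unitarity. Put $u=r^2$ and $v=(1-r)^2$. Since $I_0(y)\sim e^{|y|}/\sqrt{2\pi|y|}$,

$$
g\sim\frac{r^{2a}}{\sqrt{\pi\kappa\log(1/r)}}\qquad(r\to0). \tag{3.10}
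$$

Suppose that $g=\sum_jc_jr^{E_j}(\log r)^{m_j}+O(r^{2a+\epsilon})$, with a finite sum, complex $E_j$, integers $m_j\ge0$ and $\epsilon>0$. Set $r=e^{-t}$ and divide by $r^{2a}$. The finite sum becomes an exponential polynomial in $t$ that is asymptotic to $(\pi\kappa t)^{-1/2}$.

An exponential polynomial that tends to zero does so exponentially fast. Indeed, its dominant part is $t^me^{-\lambda t}$ times a nonzero trigonometric sum, with $m\geq0$ and $\lambda$ real. A nonzero trigonometric sum does not tend to zero, so $\lambda>0$. This contradiction proves Theorem 1(c). Part (d) is proved in Appendix A.

The real field $(\psi+\psi^\dagger)/\sqrt2$ has, by the same calculation,

$$
g(u,v)=I_0(\kappa\log v)+u^\Delta I_0\Big(\kappa\log\frac uv\Big)+\Big(\frac uv\Big)^\Delta I_0(\kappa\log u).
$$

As $\kappa\to0$ at fixed $\Delta$, this tends to the generalized free answer that is found in [1] for independent neurons.

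## 4 Stacking and the Limits of CFT Data

A product of two outputs of the same network is not a local operator. A product of outputs of independent networks is one. We use this to add a layer whose weights cannot be seen in correlators of low order.

### 4.1 A Product Layer

Take $m$ independent copies of $\mathcal T_d$. Their tensor product is unitary, with $H=H_1+\dots+H_m$. The spectral measure of a product vector is the convolution of those of its factors, and it has no atoms if one factor has none. So the eigenvectors of $H$ are spanned by products of eigenvectors, and the tensor product is regular.

Let $\tau\in(\mathbb C^d)^{\otimes m}$ be a unit tensor with real entries, and let $\Gamma_\tau\subset U(d)^m$ be its stabilizer. Define $\mathcal T_\tau$ by keeping only the $\Gamma_\tau$-invariant operators. It contains the scalar primary

$$
\Phi=\sum_{\alpha_1,\dots,\alpha_m}\tau_{\alpha_1\cdots\alpha_m}\,\psi_1^{\alpha_1}\cdots\psi_m^{\alpha_m}
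$$

of dimension $m\Delta$.

The Hilbert space of $\mathcal T_\tau$ is invariant under $r^H$ and consists of $\Gamma_\tau$-fixed vectors. An eigenvector in it is $|\mathcal O\rangle$ for a unique operator $\mathcal O$ of the tensor product, and uniqueness forces $\mathcal O$ to be invariant. Hence $\mathcal T_\tau$ is a regular unitary CFT. It has the stress tensor $T_1+\dots+T_m$ with $c=2m$ if $a=0$, and it inherits the gap if $a>0$.

Call $\tau$ *rigid* if its multiples are the only tensors in $(\mathbb C^d)^{\otimes m}$ fixed by $\Gamma_\tau$. The stabilizer always contains the phases $(e^{i\vartheta_1},\dots,e^{i\vartheta_m})$ with $\sum_s\vartheta_s=0$. Invariance under these requires the same charge in every copy. For rigid $\tau$, the space of local operators is therefore

$$
\mathcal L_0^{\otimes m}\oplus(\mathcal L_+^{\otimes m}\otimes\tau)\oplus(\mathcal L_-^{\otimes m}\otimes\bar\tau). \tag{4.1}
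$$

We identify these spaces for different $d$ and $\tau$ by dropping the last factors.

By (3.2), a correlator with $n$ operators of each nonzero charge and any number of neutral ones is

$$
G=\sum_{\sigma\in S_n^m}Z_\tau(\sigma)\prod_{s=1}^m\mathcal A^{(s)}_{\sigma_s},\qquad
Z_\tau(\sigma)=\sum_{\alpha,\beta}\prod_{j=1}^n\Big(\tau_{\alpha_j}\bar\tau_{\beta_j}\prod_{s=1}^m\delta_{\alpha_{j,s}\,\beta_{\sigma_s(j),s}}\Big). \tag{4.2}
$$

Here $\alpha_j$ and $\beta_j$ are multi-indices, and $\mathcal A^{(s)}$ is (3.3) evaluated on the labels in the $s$-th copy. The amplitudes $\mathcal A^{(s)}$ depend on neither $d$ nor $\tau$. For correlators of $\Phi$ and $\Phi^\dagger$ they are strictly positive, by (B1).

We also need a test for non-isomorphism. From now on choose $4\Delta\notin\mathbb Z$ and $m\in\{2,4\}$. Neutral operators have integer dimension, so the operators of dimension $m\Delta$ are spanned by $\Phi$ and $\Phi^\dagger$. An isomorphism preserves their two-point functions. It therefore sends $(\Phi,\Phi^\dagger)$ to $(\lambda\Phi,\lambda^{-1}\Phi^\dagger)$ or to $(\lambda\Phi^\dagger,\lambda^{-1}\Phi)$.

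Neither substitution changes the correlators of $\Phi$ and $\Phi^\dagger$. For the second, replace each $\sigma_s$ by its inverse, reverse all momenta, and use that $\tau$ is real. Thus *two such theories are non-isomorphic if any correlator of $\Phi$ and $\Phi^\dagger$ differs.*

### 4.2 Infinitely Many Theories with the Same CFT Data

Take $m=2$ and

$$
\Phi=\frac1{\sqrt d}\sum_{\alpha=1}^d\psi_1^\alpha\psi_2^\alpha .
$$

This is the stacking operation of [1], applied to channels with common hidden layers. The stabilizer contains $(U,\bar U)$ for every $U\in U(d)$, so $\tau$ is rigid by Schur's lemma.

A nonzero correlator of at most three operators has $n\le1$ in (4.2), and then $Z_\tau=1$. All two- and three-point functions are therefore independent of the width $d$.

For $n=2$ we have $Z_\tau=1$ if $\sigma_1=\sigma_2$, and $Z_\tau=1/d$ otherwise. In the notation of (3.9), the four-point function $\langle\Phi\Phi\Phi^\dagger\Phi^\dagger\rangle$ has

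$$
g_\Phi=g_1^2+g_2^2+\frac2d\,g_1g_2 .
$$

It is different for each $d$. This proves Theorem 2(a).

### 4.3 Matching Correlators to Any Order

Take $m=4$, number the copies by $s=0,1,2,3$, and let the channels be labeled by the field $\mathbb F_p$ with $p$ prime. For $\zeta\in\mathbb F_p\setminus\{1\}$ define the two-dimensional subspace

$$
\mathcal C_\zeta=\{(\xi+\zeta^s\eta)_{s=0,\dots,3}:\ \xi,\eta\in\mathbb F_p\}\subset\mathbb F_p^4 .
$$

Let $\tau_\zeta$ be $1/p$ times its indicator function. This is a stabilizer state in the sense of quantum information. The reduction of its invariants to ranks, used below, parallels the qubit case in [15].

The tensor $\tau_\zeta$ is rigid. Its stabilizer contains multiplication by every character of $\mathbb F_p^4$ that is trivial on $\mathcal C_\zeta$, and translation by every element of $\mathcal C_\zeta$. Both act copy by copy, so they lie in $U(p)^4$. The former force a fixed tensor to be supported on $\mathcal C_\zeta$, and the latter force it to be constant there.

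For $\sigma\in S_l^4$, the number $p^{2l}Z_{\tau_\zeta}(\sigma)$ counts the solutions of

$$
\xi_j+t^s\eta_j=\xi'_{\sigma_s(j)}+t^s\eta'_{\sigma_s(j)},\qquad1\le j\le l,\quad0\le s\le3, \tag{4.3}
$$

at $t=\zeta$. Let $M_\sigma(t)$ be the $4l\times4l$ matrix of this system. Its entries lie in $\mathbb Z[t]$, and

$$
Z_{\tau_\zeta}(\sigma)=p^{\,2l-\operatorname{rank}M_\sigma(\zeta)}. \tag{4.4}
$$

Let $r_\sigma$ be the rank of $M_\sigma(t)$ over $\mathbb Q(t)$, and fix a nonzero minor $m_\sigma(t)$ of that size. Define

$$
Q_n(t)=(t-1)\prod_{l\le n}\ \prod_{\sigma\in S_l^4}m_\sigma(t)\ \in\ \mathbb Z[t].
$$

This nonzero polynomial does not depend on $p$. Larger minors vanish identically, so $\operatorname{rank}M_\sigma(\zeta)\le r_\sigma$ always. Equality holds for all $l\le n$ when $Q_n(\zeta)\ne0$ in $\mathbb F_p$.

**Choice of the two theories.** Given $n$, choose a prime $\ell>\max\{n,\ \deg Q_n+1\}$. The polynomial $F=1+t+\dots+t^{\ell-1}$ is irreducible over $\mathbb Q$ and has larger degree than $Q_n$. Hence some combination of $F$ and $Q_n$ with coefficients in $\mathbb Z[t]$ is a nonzero integer $N_0$.

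By Dirichlet's theorem, there is a prime $p\equiv1\pmod\ell$ that exceeds $|N_0|$, the degree of $Q_\ell$, and the absolute value of its leading coefficient. Choose $\zeta\in\mathbb F_p$ of multiplicative order $\ell$. Then $F(\zeta)=0$, so $Q_n(\zeta)\ne0$. Choose $\zeta'\in\mathbb F_p$ with $Q_\ell(\zeta')\ne0$, which is possible by the size of $p$. Since $Q_n$ divides $Q_\ell$, also $Q_n(\zeta')\ne0$.

**They agree to order $n$.** By (4.4), $Z_{\tau_\zeta}(\sigma)=Z_{\tau_{\zeta'}}(\sigma)$ for all $\sigma\in S_l^4$ with $l\le n$. By (4.2), the two theories have the same correlators whenever at most $2n+1$ of the operators are charged. This includes all correlators of at most $n$ operators.

**They differ at order $2\ell$.** For $\sigma\in S_\ell^4$ the rank at $\zeta'$ is $r_\sigma$, so $Z_{\tau_\zeta}(\sigma)\ge Z_{\tau_{\zeta'}}(\sigma)$. We show that the inequality is strict for $\sigma_s(j)=j+s$ modulo $\ell$.

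For this $\sigma$, the system (4.3) is invariant under shifts of $j$. Over a field with $\ell$ distinct $\ell$-th roots of unity $\omega$, the discrete Fourier transform splits it into $4\times4$ blocks with rows

$$
\big(1,\ t^s,\ -\omega^s,\ -(\omega t)^s\big),\qquad s=0,1,2,3 .
$$

Up to signs these are Vandermonde matrices. The rank of each is the number of distinct elements among $1,t,\omega,\omega t$. Over $\mathbb C(t)$ this number is $2$ for $\omega=1$ and $4$ otherwise, so $r_\sigma=4\ell-2$. Over $\mathbb F_p$ at $t=\zeta$, the two blocks $\omega=\zeta^{\pm1}$ drop to rank $3$, and the total rank is $4\ell-4$. Hence $Z_{\tau_\zeta}(\sigma)=p^2Z_{\tau_{\zeta'}}(\sigma)$.

The amplitudes in (4.2) are positive for $\Phi$ and $\Phi^\dagger$. The correlator of $\ell$ copies of each is therefore strictly larger for $\zeta$ than for $\zeta'$, and the theories are non-isomorphic. This proves Theorem 2(b). In both parts, $a=0$ gives the stress tensor and $a>0$ gives the gap.

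## 5 Other Dimensions

### 5.1 Conformal Ensembles in Any Dimension

For the outputs $\psi$ and $\psi^\dagger$ with $d=1$, formula (3.2) reads

$$
G(x_1,\dots,x_{2n})=\sum_{\rm pairings}\ \prod_{(i,j)\ \rm paired}|x_{ij}|^{-2a}\ \ \mathbb E\prod_{i<j}|x_{ij}|^{2k_i\cdot k_j}. \tag{5.1}
$$

Each pair joins a $\psi$ to a $\psi^\dagger$. Its two members carry opposite momenta, uniform on the circle and independent for different pairs.

This formula makes sense on $\mathbb R^D$. To lift it to the embedding space of [1], replace $x_{ij}^2$ by $-2X_i\cdot X_j$. The result is Lorentz invariant. It is homogeneous of degree $-\Delta$ in each $X_j$, because $\sum_{i\ne j}k_i\cdot k_j=-\kappa$. So the correlators are conformally invariant.

They also cluster. Translate one group of points by a distance $\lambda\to\infty$, and let $K$ be the total momentum of that group. The factors of the last product in (5.1) that join the two groups equal $\lambda^{-2|K|^2}(1+o(1))$, uniformly in the momenta. If no pair joins the groups, then $K=0$ and the term factorizes in the limit. Otherwise $K\ne0$ almost surely, and the term tends to zero by dominated convergence.

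The four-point function is still (3.9), so the argument following (3.10) applies unchanged. Appendix B constructs the probability measure, which completes Theorem 3(a). For $D=1$, reflection positivity follows by restricting the two-dimensional theory to a line. For $D\ge3$ we have no analogue of (B2) and make no claim of unitarity.

### 5.2 Polynomial Networks in $D\ge3$

One might try to keep unitarity in $D\ge3$ by using generalized free inputs and polynomial activations, with input dimensions that become dense as the width grows. Theorem 3(b) says that this never produces a continuum in the four-point function.

Write a member of the sequence as

$$
\phi=\sum_{q=1}^{q_*}\ \sum_{i_1,\dots,i_q}f^{(q)}_{i_1\cdots i_q}:\!\chi_{i_1}\cdots\chi_{i_q}\!:\,,\qquad\sum_qq!\,\|f^{(q)}\|^2=1 ,
$$

with real unit-normalized inputs $\chi_i$, symmetric tensors $f^{(q)}$, and the Hilbert–Schmidt norm. The unitarity bound gives $q_*\le2\Delta/(D-2)$. The number of Wick diagrams in the four-point function is thus at most some $M=M(\Delta,D)$, whatever the number of inputs.

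Fix a diagram. For an assignment of inputs to its lines, let $e_{ij}$ be the total dimension on the lines between vertices $i$ and $j$. The four equations $\sum_{j\ne i}e_{ij}=\Delta$ imply

$$
e_{12}=e_{34},\qquad e_{13}=e_{24},\qquad e_{14}=e_{23}.
$$

The triple $e=(e_{12},e_{13},e_{14})$ can therefore be read off at any one vertex. The diagram contributes $\sum_ec_e\,u^{\Delta-e_{12}}v^{-e_{14}}$ to $g(u,v)$.

Let $f_{i,e}$ be the part of the tensor at vertex $i$ whose indices give the triple $e$. These parts are orthogonal for different $e$, and $c_e$ is a full contraction of $f_{1,e},\dots,f_{4,e}$. Wick ordering excludes self-contractions. Contracting one vertex at a time and applying Cauchy–Schwarz gives $|c_e|\le\prod_i\|f_{i,e}\|$. By Hölder's inequality,

$$
\sum_e|c_e|^{1/2}\le\prod_{i=1}^4\Big(\sum_e\|f_{i,e}\|^2\Big)^{1/4}\le1 .
$$

List the terms of all diagrams in order of decreasing $|c_j|$, padding with zeros. Then $|c_j|\le M^2/j^2$, and all exponents $s_j,t_j$ lie in $[0,\Delta]$. Along a diagonal subsequence every coefficient and exponent converges. Dominated convergence proves Theorem 3(b).

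At $u=r^2$ and $v=(1-r)^2$ with $0<r<1$, the limit is an absolutely convergent sum of the pure powers $r^{2s_j+l}$, $l\geq 0$. The exponents may accumulate, but no continuous part appears.

## 6 Discussion and Outlook

The question of [1] has a negative answer. In two dimensions it remains negative after imposing reflection positivity, a unique vacuum, finitely many local operators below any dimension, and either a stress tensor or a gap. The step that fails in the usual derivation of the OPE is the completeness of the eigenvectors of $H$. That is an independent assumption, and without it no fixed number of insertions suffices to identify the theory.

Two questions remain open.

- **A stress tensor together with a gap.** Our gap comes from giving each neuron its own generalized free field, and the stress tensor of the hidden layer does not act on these fields. We do not know whether the two properties together force an OPE.
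- **Unitary theories in $D\ge3$.** We have neither a unitary example with a unique vacuum and a continuous operator product, nor a proof that none exists. By Theorem 3(b), its four-point function could not be a limit of those of scalar Wick polynomials.

## Appendix A The Osterwalder–Schrader Axioms

We verify the axioms of [16] for the correlators (5.1) in $D=2$. Euclidean invariance and symmetry are explicit.

**A pointwise bound.** Let there be $m=2n$ points, and let $\rho_j$ be the distance from $x_j$ to its nearest neighbor. We use Onsager's electrostatic argument, as in [17]. Spread the vector charge $k_j$ uniformly over the circle of radius $\rho_j/2$ about $x_j$. The discs are disjoint and the total charge is zero. The logarithmic energy is therefore non-negative:

$$
-\sum_{i\ne j}k_i\cdot k_j\log|x_{ij}|-\kappa\sum_j\log(\rho_j/2)\ge0 .
$$

Since also $|x_{ij}|^{-2a}\le(\rho_i\rho_j)^{-a}$, we obtain

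$$
0<G\le n!\ 2^{m\kappa}\prod_{j=1}^m\rho_j^{-\Delta}. \tag{A.1}
$$

**Linear growth.** Let $|f|_M=\sup_{x,\,|\mu|\le M}(1+|x|^2)^{M/2}|\partial^\mu f(x)|$. The condition requires $|G(f)|\le C\,(m!)^{C}|f|_{ms}$, with $C$ and $s$ independent of $m$, for Schwartz functions $f$ that vanish to all orders at coincident points.

Take an integer $s\ge\max\{3,\Delta\}$ and put $\rho=\min\{1,\rho_1,\dots,\rho_m\}$. If $\rho<1$, apply Taylor's theorem along the segment that moves one point of a closest pair onto the other. This gives

$$
|f(x)|\le C_s^m\,\rho^{ms}\,(1+|x|^2)^{-ms/2}\,|f|_{ms},
$$

which also holds trivially when $\rho=1$. The factor $\rho^{ms}$ cancels the singularities in (A.1). Moreover $(1+|x|^2)^{-ms/2}\le\prod_j(1+|x_j|^2)^{-3/2}$, whose integral is $(2\pi)^m$. The required bound follows.

**Reflection positivity.** A Cayley transform maps the half-plane to the disc, and reflection in the line to reflection in the circle. By Möbius covariance, (3.6) gives positivity for finite sums of point insertions in the half-plane. The puncture is removed by continuity. Riemann sums and (A.1) extend positivity to test functions.

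**Clustering.** Pointwise clustering was shown in Section 5.1. For time-ordered test functions and spatial translations, each $\rho_j$ is at least the smallest time difference. So (A.1) gives an integrable bound independent of the translation, and dominated convergence applies. This proves Theorem 1(d).

## Appendix B The Probability Measure

Let $\Delta<D/2$. We regulate (1.1) with a cutoff $\Lambda\geq 1$. Put

$$
\gamma(x)=\int_0^\Lambda\big(1-e^{-t|x|^2}\big)\frac{dt}t .
$$

Let $h^1,h^2$ be independent centered Gaussian fields with $h^b(0)=0$ and $\mathbb E(h^b(x)-h^b(y))^2=2\gamma(x-y)$. Replace $:\!e^{ik\cdot h}\!:$ by $e^{\kappa\gamma(e)/2}e^{ik\cdot h}$, where $e$ is a unit vector. For $a>0$, give the weights the covariance $\Gamma(a)^{-1}\int_0^\Lambda t^{a-1}e^{-t|x|^2}dt$, which increases to $|x|^{-2a}$. The network is now an ordinary random function.

For $m$ momenta on the circle that sum to zero, the expectation of the regulated exponentials is

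$$
\exp\int_0^\Lambda\frac{dt}{2t}\Big[m\kappa(1-e^{-t})-S_t\Big],\qquad S_t=\sum_{i,j}k_i\cdot k_j\,e^{-t|x_{ij}|^2}\ge0 . \tag{B.1}
$$

By Frullani's integral, this tends to $\prod_{i<j}|x_{ij}|^{2k_i\cdot k_j}$. The moments therefore tend pointwise to (5.1) as $N,\Lambda\to\infty$.

We need a uniform bound. The range $t\le1$ contributes at most $m\kappa/2$ to the exponent. For $t\ge1$, let $\mathcal I_t=\{j:t\rho_j^2\le1\}$. The part of $S_t$ with both indices in $\mathcal I_t$ is non-negative, since the Gaussian kernel is positive definite. Thus

$$
S_t\ge\kappa\,(m-|\mathcal I_t|)-2m\kappa\sum_{j\notin\mathcal I_t}e^{-t\rho_j^2}.
$$

Integrating bounds (B.1) by $C_m\prod_j\max\{1,\rho_j^{-\kappa}\}$. All $m$-point moments are then bounded by $C'_m\prod_j\max\{1,\rho_j^{-\Delta}\}$, uniformly in $N$ and $\Lambda$.

This bound is integrable against products of Schwartz functions, by the nearest-neighbor argument of [17]. Join each point to its nearest neighbor. For almost every configuration, each component of the resulting graph consists of trees attached to one cycle of length two. For each of the finitely many such graphs, integrate the leaves first and the cycles last. Each step meets at worst a singularity $|x-y|^{-2\Delta}$, which is integrable because $2\Delta<D$.

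The smeared moments therefore converge, and the second moments are uniformly bounded by the square of a continuous seminorm. The characteristic functionals are then equicontinuous on Schwartz space. A subsequence converges to a continuous positive definite functional, which by Minlos' theorem belongs to a probability measure on tempered distributions. The uniform bounds on all higher moments show that its moments are (5.1).
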